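\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}

\title{Deterministic neurons stimulated with Poisson stream emit the same Markov spike trains as noisy ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider neurons that fire only at the impulses of a Poisson stimulus of intensity $\lambda$, and ask which spike trains they can emit when every decision is a function of the past stimulus alone. For stationary trains whose interspike intervals form a Markov chain of finite order with densities, we prove that intrinsic noise adds nothing: such a train is emitted by a deterministic neuron if and only if it is emitted by a noisy one. A renewal train, or an ergodic Markov train with positive hazard, is emitted exactly when its hazard does not exceed $\lambda$. An explicit leaky neuron with one variable and a linear partial reset emits an exactly Poisson train of any prescribed lower intensity, which no neuron with full reset can do. With an excitatory feedback line of unlimited capacity, this neuron, suitably tuned, is exactly Poisson on time windows not longer than the delay, and on no longer ones.
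\end{abstract}

\section{Introduction}

Spike trains are commonly modelled by Poisson processes, by renewal processes, or by Markov chains of interspike intervals (ISI). Yet a neuron which receives the same stimulus twice responds in nearly the same way \cite{MS}. Which of the usual statistical descriptions can hold for a cell that has no randomness of its own?

Vidybida \cite{V15} gave axioms under which this question becomes precise. A neuron is deterministic, is stimulated with a Poisson stream, fires only at input impulses, and is fully reset by each firing. Its output is then renewal. If its ISI density is positive and bounded, a delayed excitatory feedback line makes the output non-Markov of any order. See \cite{KV1,KV2,V15b} for related models. In \cite{V15}, partial reset and adaptation are named as further sources of memory in the output, and it is suggested that neurons in a reverberating network should be non-Markov. These results lead from a mechanism to its statistics. Here we go in the opposite direction. We drop the full reset and determine which Markov statistics a deterministic mechanism can produce.

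Even the Poisson case is not obvious. Integration of input impulses tends to make firing more regular than Poisson \cite{SK}. Partial reset restores high variability in simulations \cite{BCT}, and rare firing is approximately Poisson \cite{SZ}. Exact results are easy if the neuron may toss coins, since it can then select input impulses at random; see e.g.\ \cite{BM}. Without coins, Ball \cite{Ball} proved that a Poisson process contains a Poisson process of any lower intensity, selected by a deterministic shift-equivariant rule. Holroyd, Lyons and Soo \cite{HLS} extended this to all dimensions and made the discarded points Poisson as well; the finite-volume problem is treated in \cite{AHS}. These rules inspect the process on both sides of a point, so a neuron cannot execute them. We know of no earlier rule which uses the past only.

We give such a rule, with one state variable (Theorem \ref{poisson}). Our main result, Theorem \ref{main}, treats all Markov streams of finite order. We also show that any neuron with a finite integration window and threshold at least two becomes exactly Poisson after a change of its reset alone (Theorem \ref{window}), and that a memoryless output requires a mechanism whose memory survives any number of firings (Proposition \ref{reset}). Finally, we return to delayed feedback (Theorem \ref{feedback}).

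Several ingredients are borrowed. Discarded points serve as a source of hidden randomness in \cite{Ball,HLS}. Keeping a hidden variable uniform given the output is the principle of posterior matching \cite{SF}. Restarting a killed process from a quasi-stationary law is classical \cite{FKMP}. The argument with two copies driven by one input goes back to \cite{YW}. The treatment of feedback follows the idea of quasi-reversibility \cite{Kelly}; product-form laws for networks of random neurons were found in \cite{Gel}.

\section{Definitions and assumptions}

\subsection{Deterministic and noisy neurons}

The stimulus is a Poisson process $X$ on $\mathbb R$ with intensity $\lambda$. Its points are called impulses.

\begin{definition}\label{def}
A \emph{deterministic neuron} is a measurable $\{0,1\}$-valued function $\chi$ of a point configuration on $(-\infty,0)$. Its output is
$$
Y=\{t\in X:\ \chi((X-t)\cap(-\infty,0))=1\}.
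$$
For a \emph{noisy neuron}, the impulses carry independent marks, uniform on $[0,1]$, and $\chi$ may also depend on the marks of the present and past impulses. A neuron \emph{emits} a point process if its output has the law of that process.
\end{definition}

A deterministic neuron thus satisfies Cond0--Cond2 of \cite{V15}, with Cond0 in its strongest form: the stimulus alone fixes the response, and no randomness is hidden in an initial state. For instance, ``fire at every second impulse'' is not such a neuron, because the stimulus does not fix the parity. We do not assume Cond3, the full reset.

By a \emph{neuron with full reset} we mean a deterministic measurable rule which is started at a firing and uses only the impulse times measured from the last firing.

\subsection{Markov streams}

A \emph{Markov stream} is a stationary simple point process, a.s.\ nonempty and of finite intensity, whose ISIs form a Markov chain of order at most $n$ with a transition density. The case $n=0$ is that of renewal streams.

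Let $Z_t=(z_0,\dots,z_n)$ be the ages of the last $n+1$ spikes at time $t$. It takes values in $\cZ=\{0\le z_0<\dots<z_n\}$. Between spikes a state $z$ moves to $z+t$, where $t$ is added to every coordinate. At a spike it jumps to
$$
J_1z=(0,z_0,\dots,z_{n-1}).
$$
We also put $J_0z=z$. The rate $h(z)$ of this jump is the \emph{hazard}: the conditional density of the current ISI at $z_0$, divided by the conditional probability that this ISI exceeds $z_0$. The process $Z$ is Markov. We denote its stationary law by $\pi$, and ``a.e.'' in statements about $h$ refers to $\pi$.

\subsection{Results}

\begin{theorem}\label{main}
Let $Y$ be a Markov stream with hazard $h$, and fix the stimulus intensity $\lambda$.
\begin{itemize}
\item[(i)] $Y$ is emitted by a deterministic neuron if and only if it is emitted by a noisy neuron.
\item[(ii)] For this it is necessary that $Y$ be ergodic and that $h\le\lambda$ a.e.
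\item[(iii)] These two conditions are sufficient in each of the following cases: $n=0$; $h>0$ a.e.; $h<\lambda$ a.e.
\end{itemize}
\end{theorem}

In particular, a renewal stream with ISI density $p$ of finite mean is emitted by a deterministic neuron if and only if
$$
p(t)\le\lambda\int_t^\infty p(s)\,ds\qquad\text{for almost all }t>0.
$$
An ergodic Markov stream is emitted under some Poisson stimulus if and only if its hazard is essentially bounded. Part (iii) leaves out only the case in which $n\ge1$ and $h$ takes both values $0$ and $\lambda$ on sets of positive measure. The proof gives a necessary and sufficient condition for that case too, namely (Sync) in n.~\ref{sync}.

\begin{theorem}\label{poisson}
Let $0<\mu<\lambda$, $r=\mu/\lambda$ and $q=1-r$. Let the excitation $V\in[0,1]$ obey $\dot V=-(\lambda-\mu)V$ between impulses, and let an impulse act as follows:
\begin{equation}\label{rule}
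\begin{array}{ll}
V\le q: & \text{no firing, and } V\mapsto1;\\[2pt]
V>q: & \text{firing, and } V\mapsto (V-q)/r.
\end{array}
\end{equation}
\begin{itemize}
\item[(i)] This defines a deterministic neuron, which emits the Poisson stream of intensity $\mu$. Each decision is determined by a finite stretch of the past stimulus, whose length has an exponentially bounded tail.
\item[(ii)] Every point process, Markov or not, which is emitted by a noisy neuron under stimulus intensity $\mu$ is emitted by a deterministic neuron under stimulus intensity $\lambda$.
\end{itemize}
\end{theorem}

Put $\tau=(\lambda-\mu)^{-1}\ln(1/q)$. With the full reset $V\mapsto0$, rule (\ref{rule}) would be the binding neuron of threshold 2 and memory time $\tau$, studied in \cite{KV1}. So only the reset has been changed. The same can be done at any threshold.

A \emph{window neuron} stores each non-triggering impulse for a fixed time $\tau$. Its state is the finite set $x\subset[0,\tau)$ of ages of the stored impulses. An impulse triggers it if and only if $x$ belongs to a given Borel set $O$. We assume that $\emptyset\notin O$, and that from the state $\emptyset$ the neuron eventually fires with positive probability. The binding neuron of threshold $N_0\ge2$ has $O=\{|x|\ge N_0-1\}$.

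\begin{theorem}\label{window}
For every window neuron and every $\lambda$ there is a Borel map $\psi$ from $O$ to the state space with the following property. If a firing from state $x$ leaves the neuron in state $\psi(x)$, then the neuron is deterministic and emits a Poisson stream of some intensity $\mu\in(0,\lambda)$.
\end{theorem}

The next statement shows why the full reset had to be dropped.

\begin{proposition}\label{reset}
(i) Let $p^0$ be a probability density on $(0,\infty)$, and put $P^0(t)=\int_t^\infty p^0(s)\,ds$. Then $p^0$ is the ISI density of a neuron with full reset if and only if, for almost all $t$,
\begin{equation}\label{gap}
p^0(t)/\lambda\in[0,\,P^0(t)-e^{-\lambda t}]\ \cup\ [e^{-\lambda t},\,P^0(t)].
\end{equation}

(ii) Let a deterministic neuron emit a Poisson stream of intensity $\mu\in(0,\lambda)$. Then for no $k\ge1$ is its decision a function of the past output and of the impulses received since the $k$-th last spike.
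\end{proposition}

For feedback lines we use the terminology of \cite{V15}: a line has a fixed delay $\Delta>0$ (Prop1), holds at most one impulse (Prop2), and delivers impulses identical to the external ones (Prop3).

\begin{theorem}\label{feedback}
(i) Let $\lambda,\mu>0$. Take the neuron (\ref{rule}) tuned to input intensity $\lambda+\mu$ and output intensity $\mu$. Stimulate it with intensity $\lambda$, and return every spike through a line of unlimited capacity with Prop1 and Prop3. This system has a stationary regime in which the output is a function of the past stimulus. In that regime the output is Poisson with intensity $\mu$ on every time window of length at most $\Delta$, and is not Poisson on any longer window.

(ii) Take finitely many neurons (\ref{rule}), with independent stimuli to which they are tuned. Connect them by any finite set of lines with Prop1 and Prop2, loops included. In place of Prop3, let the impulse delivered by a line $e$ add $w_e$ modulo 1 to the excitation of its target, without firing it. Then the outputs are functions of the past stimuli, and they are independent Poisson streams for all delays and all weights $w_e$.
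\end{theorem}

\subsection{Proof outline}

The neuron of Theorem \ref{main} keeps, besides $Z$, one variable $V$. We arrange that $V$ is always uniform given the past output. It can then replace a coin, and it is replenished by the times of the non-triggering impulses, which the output does not show. This gives the exact output law (n.~\ref{law}).

It remains to prove that the initial state is forgotten. For this we drive two copies with one stimulus and show that they can meet (n.~\ref{copies}). For rule (\ref{rule}) this is immediate (n.~\ref{pois}). For a general hazard it depends on how $V$ is read. We first find when two spike histories can be merged by any decisions compatible with $h$ (n.~\ref{sync}). We then choose the reading of $V$ so that the deterministic copies follow such decisions with positive probability (nn.~\ref{labels}, \ref{end}). The remaining statements are proved in nn.~\ref{win}--\ref{fb}.

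\section{The proof}

\subsection{A hidden variable which stays uniform}\label{law}

Fix a Borel function $h:\cZ\to[0,\lambda]$ and put $r=h/\lambda$. Let $u:\cZ\times[0,1]\to[0,1]$ be Borel, and let $u(z,\cdot)$ preserve Lebesgue measure for each $z$. Consider the following system with state $(Z,V)$. Between impulses the ages grow and
$$
\dot V=-(\lambda-h(Z))V.
$$
At an impulse, compute $U=u(Z,V)$ and apply the rule
\begin{equation}\label{general}
\begin{array}{ll}
U\ge r(Z): & \text{no firing, and } (Z,V)\mapsto(Z,1);\\[2pt]
U<r(Z): & \text{firing, and } (Z,V)\mapsto(J_1Z,\ 1-U/r(Z)).
\end{array}
\end{equation}

\begin{lemma}\label{uniform}
Let $Z_0=z$, and let $V_0$ be uniform and independent of the later stimulus. Then $Z$ is the Markov process with hazard $h$. The value of $V$ at a fixed time, or just after a firing, is uniform and independent of the output up to that moment.
\end{lemma}

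\begin{proof}
Put $H(t)=\int_0^th(z+s)\,ds$ and $K(t)=\lambda t-H(t)$. Define
\begin{align*}
\kappa_t(dv)&=\Prob(\text{no firing in }(0,t],\ V_t\in dv),\\
\rho(t)&=\lambda\,\kappa_t\{v:\ u(z+t,v)\ge r(z+t)\}.
\end{align*}
Thus $\rho$ is the density of non-triggering impulses before the first firing. Splitting according to the last impulse, we get for bounded Borel $\varphi$
\begin{equation}\label{volterra}
\int\varphi\,d\kappa_t=e^{-\lambda t}\int_0^1\varphi(ve^{-K(t)})\,dv
+\int_0^t\rho(s)e^{-\lambda(t-s)}\varphi(e^{K(s)-K(t)})\,ds.
\end{equation}
Take for $\varphi$ the indicator of the set in the definition of $\rho(t)$. This gives a linear Volterra equation for $\rho$ with kernel bounded by $\lambda$. It has only one bounded solution.

Insert $\rho(s)=(\lambda-h(z+s))e^{-H(s)}$ in the right side of (\ref{volterra}). For almost all $s$,
$$
\rho(s)e^{-\lambda(t-s)}=e^{-H(t)}\frac{d}{ds}e^{K(s)-K(t)}.
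$$
Hence the second term equals $e^{-H(t)}\int_{e^{-K(t)}}^1\varphi(v)\,dv$. The first term equals $e^{-H(t)}\int_0^{e^{-K(t)}}\varphi(v)\,dv$. The non-triggering set has measure $1-r(z+t)$, so this $\rho$ solves the equation. Consequently
$$
\kappa_t(dv)=e^{-H(t)}dv.
$$
The first firing therefore has density $h(z+t)e^{-H(t)}$. Given that it occurs at $t$, the value $U$ is uniform on $[0,r(z+t))$, and so the new value of $V$ is uniform. The argument now repeats from that firing on.
\end{proof}

\subsection{Two copies with a common stimulus}\label{copies}

Consider a time-homogeneous system whose state $S_t$ is a measurable function of $S_s$ and of the stimulus on $(s,t]$. An invariant law gives a \emph{stationary regime}. By this we mean a stationary pair $(X,S)$ on the whole time axis, in which the stimulus after $s$ is independent of $(X,S)$ up to $s$. Let $S'$ be a copy of $S$ which is conditionally independent of $S$ given $X$.

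\begin{lemma}\label{meet}
Suppose that, from almost every value of $(S_0,S_0')$, two copies driven by a common stimulus reach the same state with positive probability. Then $S_0$ is a.s.\ a function of the past stimulus.
\end{lemma}

\begin{proof}
The conditional law of $S_0$ given $X$ depends only on the past of $X$. Hence $(S_0,S_0')$ is independent of the future stimulus. Copies which have met stay together, while $\Prob(S_t=S_t')$ does not depend on $t$. So $\Prob(S_0\ne S_0',\ S_t=S_t')=0$ for all $t>0$. By the hypothesis, $S_0=S_0'$ a.s. The conditional law of $S_0$ is thus a point mass.
\end{proof}

The same function gives $S_{t-}$ at all impulse times, a.s. Indeed, the set of times at which it fails is predictable and has zero expected length, so it a.s.\ contains no impulse. Thus, when Lemma \ref{meet} applies to (\ref{general}), we obtain a neuron in the sense of Definition \ref{def}.

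\subsection{Poisson output: proof of Theorem \ref{poisson}}\label{pois}

Rule (\ref{rule}) is (\ref{general}) with $h\equiv\mu$ and $u(z,v)=1-v$. After a period of length $\tau$ without impulses we have $V\le q$, whatever the earlier state. The next impulse does not trigger and sets $V=1$. So each decision is determined by the stimulus since the beginning of the last such period. If $R$ is the time back to that beginning, then
$$
\Prob(R>k\tau)\le(1-e^{-\lambda\tau})^k,\qquad k=1,2,\dots
$$
This defines a deterministic neuron. Now start the system at time $-T$ with an independent uniform $V$. By Lemma \ref{uniform} its output is Poisson with intensity $\mu$. On any bounded window it coincides with the output of our neuron with probability tending to 1 as $T\to\infty$. This proves (i).

For (ii), modify the reset. Use the odd binary digits of $(V-q)/r$ as the new value of $V$, and its even digits as a mark attached to the spike. By the proof of Lemma \ref{uniform}, the new value and the mark are independent uniform variables, independent of the spike times so far and of the earlier marks. Hence the output is a Poisson stream of intensity $\mu$ with independent uniform marks. The argument with silent periods is unchanged, so this marked stream is a function of the past stimulus. Apply the rule of the given noisy neuron to it. The composition is the required deterministic neuron. \qed

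\subsection{When two spike histories can be merged}\label{sync}

We first prove Theorem \ref{main}(ii). Let a noisy neuron emit $Y$. Then $Y$ is ergodic, being a shift-equivariant function of a marked Poisson process. For bounded $f\ge0$, sum $f(Z_{t-})$ over the spikes, and then over all impulses, in a unit interval. Taking expectations gives
$$
\int fh\,d\pi\le\lambda\int f\,d\pi.
$$
So $h\le\lambda$ a.e. The same computation shows that a.s.\ no impulse triggers while $h(Z_{t-})=0$, and every impulse triggers while $h(Z_{t-})=\lambda$.

From now on $Y$ is ergodic, and $h$ is a Borel version of its hazard with values in $[0,\lambda]$. Call decision $1$ (firing) \emph{allowed} at $z$ if $h(z)>0$. Call decision $0$ (no firing) allowed if $h(z)<\lambda$. Let $M_0$ be the diagonal of $\cZ\times\cZ$. For $k\ge1$, let $M_k$ consist of the pairs $(z,z')$ for which there are decisions $d,d'$ and a set of $t>0$ of positive measure on which
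\begin{equation}\label{step}
\begin{array}{c}
d\text{ is allowed at }z+t,\qquad d'\text{ is allowed at }z'+t,\\[2pt]
(J_d(z+t),J_{d'}(z'+t))\in M_{k-1}.
\end{array}
\end{equation}
By Fubini's theorem, these sets are Borel, and $(z,z')\in M_k$ if and only if some fixed sequence of $k$ pairs of decisions is allowed and merges the two states for a set of impulse times $t_1<\dots<t_k$ of positive measure. Put $M=\bigcup_kM_k$. The definition implies:
\begin{itemize}
\item[($*$)] If $(z,z')\notin M$, then for almost every time of the next impulse, all allowed decisions lead to a pair outside $M$.
\end{itemize}
The condition we need is the following.
\begin{itemize}
\item[] (Sync) $M$ has full measure under every law on $\cZ\times\cZ$ whose two marginals equal $\pi$.
\end{itemize}

\begin{lemma}\label{noisy}
If a noisy neuron emits $Y$, then (Sync) holds.
\end{lemma}

\begin{proof}
Let $(Z_0,Z_0')$ have marginals $\pi$. Attach to each component a past marked stimulus, drawn from its conditional law given that component. Continue both pasts with one independent marked future. Each copy is then the stationary noisy neuron, so all its decisions are allowed. By ($*$), on the event $(Z_0,Z_0')\notin M$ we a.s.\ have $Z_T\ne Z_T'$ for all $T>0$.

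On the other hand, $Z_T$ is determined by the impulse times and by a discrete variable, which tells which impulses, counted backwards from $T$, are the last $n+1$ spikes. This variable is a function of the past marked stimulus. By martingale convergence and stationarity, there are functions $f_T$ of the marked stimulus on $(0,T]$ such that $\Prob(Z_T\ne f_T)\to0$. The same functions serve for $Z_T'$. Hence $\Prob(Z_T\ne Z_T')\to0$, and $\Prob((Z_0,Z_0')\notin M)=0$.
\end{proof}

Let $P_t(z,\cdot)$ be the transition probabilities of $Z$.

\begin{lemma}\label{tv}
There is a set $G$ with $\pi(G)=1$ such that $P_t(z,\cdot)\to\pi$ in total variation for every $z\in G$.
\end{lemma}

\begin{proof}
We use a theorem of Pich\'or and Rudnicki \cite{PR}. Let a strongly continuous Markov semigroup on $L^1$ have a unique invariant density, positive a.e. Suppose that one of its operators dominates a nonzero integral operator with nonnegative kernel. Then every density converges in $L^1$ to the invariant one.

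Consider the evolution of densities in $L^1(\pi)$. It is strongly continuous, since it comes from a measurable measure-preserving flow. By ergodicity, $1$ is its only invariant density. The spike times in $(0,t]$ have a Lebesgue density. Hence so does $Z_t$ on the event that at least $n+1$ spikes have occurred. It follows that $\pi$ has a Lebesgue density; let $D$ be the set where that density is positive. For integer $t$ and $\pi$-almost all $z$ we have $P_t(z,D)=1$. So the part of $P_t(z,\cdot)$ which is absolutely continuous with respect to $\pi$ has mass at least
$$
\Prob_z(\text{at least $n+1$ spikes in }(0,t]).
$$
This tends to 1 for $\pi$-almost all $z$. The cited theorem therefore applies. Using it for the absolutely continuous part, whose mass is arbitrarily close to 1, proves the lemma.
\end{proof}

\begin{lemma}\label{cases}
In each case of Theorem \ref{main}(iii), (Sync) holds for a suitable version of $h$.
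\end{lemma}

\begin{proof}
If $h>0$ a.e., take a version which is positive everywhere. Firing both copies at $n+1$ consecutive impulses is allowed, and it merges any pair. In the other two cases we show that $G\times G\subset M$, which suffices.

Let $n=0$ and $z,z'\in G$, and suppose that $(z,z')\notin M$. Here a single common spike merges the states. So, along the free motion of any pair outside $M$, at almost every time at most one of the two hazards is positive. Run two \emph{independent} processes $Z,Z'$ from $z,z'$. A.s., at the first spike of either one, the other has zero hazard and is allowed not to fire. By ($*$) the pair stays outside $M$, and the argument repeats. Thus $h(Z_t)h(Z_t')=0$ for almost all $t$, a.s. But by independence and Lemma \ref{tv},
$$
\E\,h(Z_t)h(Z_t')\to\Big(\int h\,d\pi\Big)^2>0,
$$
a contradiction.

If $h<\lambda$ a.e., take a version with $h<\lambda$ everywhere, so that not firing is always allowed. Let $z,z'\in G$. Call a finite sequence of spike times \emph{legal from} $z$ if the hazard is positive at each of them. The process started at $z$ a.s.\ produces legal sequences. For large $T$, by Lemma \ref{tv}, the laws $P_T(z,\cdot)$ and $P_T(z',\cdot)$ restricted to $\{z_n<T\}$ are not mutually singular. Hence there is a set of positive measure of sequences $s=(s_0<\dots<s_n)$ in $(0,T)$ with the following property. The finite sequences $y\subset(0,s_0)$ for which $y\cup s$ is legal from $z$ have positive measure, and so do the sequences $y'\subset(0,s_0)$ for which $y'\cup s$ is legal from $z'$. Here the empty sequence has measure 1.

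By Fubini's theorem the triples $(y,y',s)$ of this kind have positive measure, and for almost all of them $y\cap y'=\emptyset$. We may fix the lengths and the interleaving order of $y$ and $y'$. For the impulses $y\cup y'\cup s$, let the first copy fire at $y\cup s$ and the second at $y'\cup s$. All these decisions are allowed, and the final states coincide. So $(z,z')\in M$.
\end{proof}

\subsection{Choice of the firing rule}\label{labels}

Let $\mathcal L=\{1,2,\dots\}\times\mathbb Q$. For a Borel labelling $\ell:\cZ\to\mathcal L$ we use (\ref{general}) with
\begin{equation}\label{u}
u(z,v)=\{Nv+\theta\},\qquad (N,\theta)=\ell(z),
\end{equation}
where the braces denote the fractional part. Lemma \ref{uniform} holds for every $\ell$. We shall choose $\ell$ so that two copies encounter all pairs of labels.

We need a measure on pairs which does not depend on $\ell$. Take the stimulus on $(-\infty,0)$, with or without an added impulse at $0$, and number its impulses backwards. Any two sets of $n+1$ numbers give two vectors of ages, and so a law on $\cZ\times\cZ$. Let $m$ be a mixture, with positive weights, of these countably many laws. It has two properties.
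\begin{itemize}
\item[(m1)] If the spikes of two copies are impulses of $X$, then the law of $(Z,Z')$ at time $0$, or just after the $j$-th impulse following time 0, is absolutely continuous with respect to $m$. At impulse times this follows from the Campbell--Mecke formula.
\item[(m2)] Under $m\otimes e^{-t}dt$, both $z+t$ and $z'+t$ have Lebesgue densities.
\end{itemize}
For $C\subset\cZ\times\cZ\times(0,\infty)$ write $C_{z,z'}=\{t:(z,z',t)\in C\}$.

\begin{lemma}\label{baire}
For every countable family of Borel sets $C$ there is a labelling $\ell$ such that the following holds for $m$-almost every $(z,z')$. Let $C$ belong to the family, and let $i,j\in\mathcal L$, with $i=j$ if $z=z'$. If $C_{z,z'}$ has positive measure, then so does
\begin{equation}\label{hit}
\{t\in C_{z,z'}:\ \ell(z+t)=i,\ \ell(z'+t)=j\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta$ be a probability measure on $\cZ$ equivalent to Lebesgue measure. Labellings, taken modulo null sets, form a complete metric space with distance $\beta(\ell\ne\ell')$. Fix $C,i,j$. Let $A$ be the set of pairs for which $C_{z,z'}$ has positive measure, with the diagonal removed if $i\ne j$. Let $F_\ell(z,z')$ be the integral of $e^{-t}$ over the set (\ref{hit}). By Baire's theorem it suffices to prove that, for each $\delta>0$, the set
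$$
\mathcal O=\{\ell:\ m(A\cap\{F_\ell=0\})<\delta\}
$$
is open and dense.

By (m2), the map $\ell\mapsto F_\ell$ is well defined and continuous into $L^1(m)$. Hence $m(A\cap\{F_\ell>0\})$ is lower semicontinuous, and $\mathcal O$ is open.

For density, take any $\ell$ and $0<\varepsilon<1/2$. Divide $\cZ$ into dyadic cubes of side $2^{-b}$. Independently for each cube, relabel the whole cube by $i$ with probability $\varepsilon$, by $j$ with probability $\varepsilon$, and otherwise leave it unchanged. Call the result $\ell_b$. With probability at least $1/2$, its distance from $\ell$ is at most $4\varepsilon$.

Fix $(z,z')\in A$ with $z\ne z'$, and an integer $L$. Infinitely many times have the property that all their neighbourhoods meet $C_{z,z'}$ in positive measure. Among them choose $t_1,\dots,t_L$ so that the $2L$ points $z+t_a$, $z'+t_a$ are distinct. For each $a$, some pair of cubes contains $(z+t,z'+t)$ for a set of $t\in C_{z,z'}$ of positive measure with $|t-t_a|<2^{-b}$. For large $b$ these $2L$ cubes are distinct, and so
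$$
\Prob(F_{\ell_b}(z,z')=0)\le(1-\varepsilon^2)^L.
$$
If $z=z'$ and $i=j$, the same bound follows with $L$ cubes. Since $L$ is arbitrary, dominated convergence gives $\E\,m(A\cap\{F_{\ell_b}=0\})\to0$. Thus some realization of $\ell_b$ lies in $\mathcal O$ and within $4\varepsilon$ of $\ell$.
\end{proof}

For $\eta>0$, call decision 1 \emph{$\eta$-allowed} if $r>\eta$, and decision 0 $\eta$-allowed if $r<1-\eta$. Consider the sets of $(z,z',t)$ which satisfy (\ref{step}) with $\eta$-allowed decisions and with $t\in I$. Here $k,d,d'$ are arbitrary, $\eta\in(0,1)$ is rational, and $I$ is an open interval with rational ends. This family is countable, and it depends on $h$ only. We fix a Borel labelling $\ell$ given for it by Lemma \ref{baire}. Pairs at which the conclusion of that lemma holds are called \emph{typical}.

\subsection{The copies meet: end of the proof of Theorem \ref{main}}\label{end}

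In view of Lemmas \ref{noisy} and \ref{cases}, it remains to show that under (Sync) a deterministic neuron emits $Y$. If $h=\lambda$ a.e., the neuron which fires at every impulse does so. Assume therefore that $\pi(h<\lambda)>0$.

By Lemma \ref{uniform}, the product of $\pi$ and the uniform law is invariant for the system (\ref{general}), (\ref{u}). In the corresponding stationary regime the output has the law of $Y$. Take two copies $(Z,V)$ and $(Z',V')$ as in n.~\ref{copies}, and observe them at time 0 and just after each later impulse. By (m1), a.s.\ all observed pairs $(Z,Z')$ are typical. Let $(z,z')$ be such a pair. Denote by $v(t)$ and $v'(t)$ the values of the two hidden variables after a further time $t$ without impulses. These functions are continuous.

\emph{Step 1. If $(z,z')\in M_k$ and $z\ne z'$, then with positive probability the next observed pair is in $M_{k-1}$.}
For some $d,d'$ and rational $\eta$, the set $T$ of times which satisfy (\ref{step}) with $\eta$-allowed decisions has positive measure. Choose $t_0>0$ such that each of its neighbourhoods meets $T$ in positive measure. Choose a rational $\theta$ so that $\{v(t_0)+\theta\}$ lies in $(0,\eta)$ if $d=1$, and in $(1-\eta,1)$ if $d=0$. Choose $\theta'$ in the same way for $v'$ and $d'$. These inclusions persist on a rational interval $I\ni t_0$. Since the pair is typical, the set of $t\in T\cap I$ with
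$$
\ell(z+t)=(1,\theta),\qquad\ell(z'+t)=(1,\theta')
$$
has positive measure. If the next impulse arrives at such a time, the copies take the decisions $d$ and $d'$.

\emph{Step 2. If $z=z'$ and $r(z+t)<1$ on a set of $t>0$ of positive measure, then the copies meet at the next impulse with positive probability.}
Take $T$, $\eta$ and $t_0$ as above for $k=1$ and $d=d'=0$. By Dirichlet's approximation theorem, $N(v(t_0)-v'(t_0))$ is within $\eta/2$ of an integer for some $N\ge1$. So there is a rational $\theta$ for which both $\{Nv(t)+\theta\}$ and $\{Nv'(t)+\theta\}$ lie in $(1-\eta,1)$ on a rational interval $I\ni t_0$. The label $(N,\theta)$ occurs on a subset of $T\cap I$ of positive measure. An impulse at such a time triggers neither copy and sets $V=V'=1$.

\emph{Step 3. Conclusion.}
If $z=z'$ and Step 2 does not apply, the next impulse a.s.\ triggers both copies, so they again have $Z=Z'$. A.s.\ this cannot go on forever. Otherwise $h(Z_t)=\lambda$ for almost all large $t$, contrary to the ergodic theorem. Thus from almost every observed state with $(Z,Z')\in M_0$ the copies meet with positive probability. By Step 1 and induction on $k$, the same holds for every $M_k$. By (Sync), $(Z_0,Z_0')\in M$ a.s. Lemma \ref{meet} now shows that the system is a deterministic neuron. \qed

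\subsection{Window neurons: proof of Theorem \ref{window}}\label{win}

Let $Q_t$ be the transition kernels of the state, killed at the first firing. They do not depend on the reset. Let $\gamma$ be the law of a Poisson process of intensity $\lambda$ on $[0,\tau)$. If no firing occurs, the state at time $\tau$ consists of the ages of the impulses received in $(0,\tau]$. Hence
$$
Q_\tau(x,dy)=k(x,y)\,\gamma(dy),\qquad k\in\{0,1\},\qquad k(x,\emptyset)=1.
$$
The action of $Q_\tau$ on densities in $L^2(\gamma)$ is positive and Hilbert--Schmidt. Its spectral radius is at least $\gamma\{\emptyset\}=e^{-\lambda\tau}$. By the Krein--Rutman theorem \cite{KR}, a compact positive operator on $L^2$ with positive spectral radius has a nonnegative eigenvector for that radius. So there is a finite measure $\alpha\ne0$ with $\alpha Q_\tau=e^{-\mu\tau}\alpha$. Here $\mu\ge0$, because $Q_\tau$ does not increase mass.

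The function $s\mapsto e^{\mu s}\alpha Q_s$ has period $\tau$. Let $\nu$ be its integral over one period, normalized to mass 1. Then
$$
\nu Q_t=e^{-\mu t}\nu\qquad\text{for all }t\ge0.
$$
Taking $t=\tau$, we see that $\nu\ll\gamma$ and $\nu\{\emptyset\}>0$.

Start from $\nu$. The time $t$ of the first firing and the state $x$ just before it have the joint law $\lambda e^{-\mu t}1_O(x)\,dt\,\nu(dx)$. Since the survival probability is $e^{-\mu t}$, we get $\mu=\lambda\nu(O)$. We have $\mu>0$ because firing is possible from $\emptyset$, and $\mu<\lambda$ because $\emptyset\notin O$.

The only atom of $\gamma$ is $\emptyset$, so the law $\nu(\cdot\mid O)$ has no atoms. Hence some Borel map $\psi$ carries it to $\nu$. With this reset the first firing time is exponential, and the state after it has law $\nu$ and is independent of that time. The output is therefore Poisson. Finally, a period of length $\tau$ without impulses empties any state. As in n.~\ref{pois}, moving the starting time to $-\infty$ gives a deterministic neuron with the same output law. \qed

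\subsection{Limits of the full reset: proof of Proposition \ref{reset}}\label{res}

(i) Put a firing at time 0. As observed in \cite{V15}, $p^0(t)/\lambda$ is the probability that the neuron has not fired in $(0,t)$ and would be triggered by an impulse at $t$. Let $A$ be the set of times at which the first impulse would trigger. Separating the event that no impulse has arrived, we get
\begin{equation}\label{split}
p^0(t)/\lambda=e^{-\lambda t}1_A(t)+g(t),\qquad 0\le g(t)\le P^0(t)-e^{-\lambda t}.
\end{equation}
This implies (\ref{gap}).

Conversely, (\ref{gap}) gives (\ref{split}) with $A=\{t:p^0(t)\ge\lambda e^{-\lambda t}\}$. Put $\rho=\lambda P^0-p^0\ge0$ and $B(t)=e^{\lambda t}P^0(t)$. Then $B(0)=1$ and $B'=e^{\lambda t}\rho$. Let the first impulse trigger if and only if its time is in $A$. Let a later impulse at $t$, whose predecessor came at $s$, trigger if and only if
$$
B(t)-B(s)<e^{\lambda t}g(t).
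$$
The measure $\rho(s)e^{-\lambda(t-s)}ds=e^{-\lambda t}dB(s)$ on $(0,t)$ has total mass $P^0(t)-e^{-\lambda t}$. It gives mass $g(t)$ to the triggering values of $s$. Since
$$
\rho(t)=\lambda\big[e^{-\lambda t}(1-1_A(t))+P^0(t)-e^{-\lambda t}-g(t)\big],
$$
the function $\rho$ solves the Volterra equation for the density of non-triggering impulses before the first firing. By uniqueness it is that density, as in Lemma \ref{uniform}. The firing density is then $\lambda(e^{-\lambda t}1_A+g)=p^0$.

(ii) Let $\chi$ be the decision which an impulse at time 0 would meet, and put $r=\mu/\lambda$. For a bounded function $f$ of the past output, the mean sum of $f$ over the spikes in a unit interval equals both $\mu\E f$ and $\lambda\E f\chi$. Hence $\Prob(\chi=1\mid\text{past output})=r$.

Suppose that $\chi$ has the stated form for some $k$. Let $\chi^*\in\{0,1\}$ be its value when all impulses since the $k$-th last spike were triggering. This is a function of the past output. Let $E$ be the event that $(-\varepsilon,0)$ contains at least $k$ spikes. On $E$ we have $\chi=\chi^*$, unless this interval contains at least $k+1$ impulses. Therefore
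$$
\min(r,1-r)\,e^{-\mu\varepsilon}\frac{(\mu\varepsilon)^k}{k!}
\le\Prob(E,\ \chi\ne\chi^*)\le(\lambda\varepsilon)^{k+1}.
$$
This is false for small $\varepsilon$. \qed

\subsection{Delayed feedback: proof of Theorem \ref{feedback}}\label{fb}

(i) The constants $r,q,\tau$ now refer to input intensity $\lambda+\mu$. The state consists of $V$ and the spikes of the last $\Delta$ time units. At time 0, let $V$ be uniform and let these spikes form an independent Poisson process of intensity $\mu$. Take $t\le\Delta$. The total input on $(0,t]$ is the stimulus together with the delayed spikes from $(-\Delta,t-\Delta]$. It is Poisson with intensity $\lambda+\mu$, and it is independent of $V_0$ and of the spikes in $(t-\Delta,0]$. By Lemma \ref{uniform}, the output on $(0,t]$ is Poisson with intensity $\mu$, and $V_t$ is uniform and independent of it. Both are independent of the spikes in $(t-\Delta,0]$. So our law is invariant, and in its stationary regime the output is Poisson on windows of length $\Delta$.

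We check the hypothesis of Lemma \ref{meet}. In the absence of external impulses, the number of impulses in the line never grows, and it drops at each non-triggering arrival. Firing does not increase $V$, since $(V-q)/r\le V$. After time $\tau$ without a non-triggering arrival we thus have $V\le q$. Hence a nonempty line loses an impulse in every period of length $\tau+\Delta$. A sufficiently long silence brings any two states to an empty line and $V\le q$. One external impulse then makes them equal.

Finally, from an empty line and $V\le q$, two external impulses less than $\tau$ apart produce one spike, say at $t$. Without further external impulses, the value of $V$ just before $t+\Delta$ has a density, so it a.s.\ differs from $q$. If it exceeds $q$, the returning impulse triggers. If it is below $q$, the returning impulse triggers provided one external impulse arrives shortly before it. So two spikes exactly $\Delta$ apart occur with positive probability. By stationarity they do so in every window longer than $\Delta$, which is impossible for a Poisson stream.

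(ii) Start at time $-T$ with empty lines and independent uniform excitations. Proceed in time steps equal to the smallest delay. Suppose that at the beginning of a step the excitations are independent and uniform given all past outputs. Those outputs determine all deliveries by the lines during the step. A shift modulo 1 preserves the uniform law. Apply Lemma \ref{uniform} to each neuron between consecutive deliveries. It shows that, given the past outputs, the outputs during the step are independent Poisson streams, and that the supposition holds again at the end of the step.

Now consider the following pattern in the stimuli: a common silence as long as the largest delay plus the largest $\tau$, and then a unit interval with exactly one impulse for each neuron. No neuron fires during this pattern. At its end all lines are empty, and the excitations do not depend on the earlier state. The pattern a.s.\ occurs arbitrarily far in the past. Letting $T\to\infty$ completes the proof. \qed

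\section{Conclusions and Discussion}

Among Markov streams of finite order, deterministic and noisy neurons with the same Poisson stimulus have the same outputs. For renewal streams, and for ergodic Markov streams with positive hazard, the only restriction is that the hazard may not exceed the input intensity. For outputs with arbitrary memory, noise can be replaced by an arbitrarily small increase of the input intensity. Within this class of models, the law of a spike train alone therefore cannot show that a cell has intrinsic noise.

Memory in the mechanism and memory in the output turn out to be different things. A full reset, even when combined with arbitrary adaptation driven by past spikes, rules out Poisson firing at a reduced rate (Proposition \ref{reset}). A suitable partial reset produces it exactly.

Theorem \ref{feedback} does not contradict \cite{V15}, since it drops Cond3 together with Prop2 or Prop3. It does limit how far the conclusion of \cite{V15} can be carried to general reverberating networks. Excitatory feedback may leave no trace on windows shorter than its delay, and non-triggering connections may leave none at all in the law of the outputs.

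Our neurons are tuned to a known $\lambda$ and use exact real numbers. Rule (\ref{rule}) is elementary. In contrast, the labelling behind Theorem \ref{main} and the reset in Theorem \ref{window} are only shown to exist, and we do not propose them as biological mechanisms. Theorem \ref{window} does not cover the standard leaky integrate-and-fire neuron, whose integration window is infinite. We also do not know whether (Sync) can fail for an ergodic Markov stream with $h\le\lambda$.

\end{document}
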